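# Fast random sampling and small noise: the central limit theorem in total variation, with exact rate and sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear feedback system on a finite time interval, sampled at renewal times with gaps of order $1/n$ and driven by independent additive white noise of size $\varepsilon$. Iyer and Kumar showed that its rescaled fluctuations approach a Gaussian process in the mean uniform norm, with an error term $n^{-1/4}$ when $\varepsilon\asymp1/n$. We study this central limit theorem in total variation on path space, assuming that the nominal control term is not constant. If the gaps have a third moment and $n\varepsilon$ has a finite positive limit, convergence holds exactly when the gap law is non-arithmetic. Under a sixth moment and Cramér's condition, we give an explicit asymptotic equivalent of the distance for every joint behaviour of $\varepsilon\to0$ and $n\to\infty$. With the natural centring, the distance has exact order $n^{-1/2}$ when $1/(n\varepsilon)$ is bounded, and it tends to zero if and only if $\varepsilon\gg n^{-5/4}$. Neither moment exponent can be lowered. These results extend to sufficiently regular nonlinear systems with uniformly elliptic multiplicative noise, with a diffusion in place of the Gaussian process.

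## 1. Introduction

A digital controller reads the state of a plant at isolated instants and holds its output between readings. Over a network these instants are often random, and the plant is also exposed to noise. When sampling is fast and the noise is weak, one would like to replace this hybrid system by a Gaussian model without sampling. We ask when the replacement is accurate for all events determined by the trajectory.

Dhama and Pahlajani [3] studied linear systems with sampling period $\delta$ and noise of size $\varepsilon$. They found that sampling adds a drift to the limiting fluctuations when $\delta$ and $\varepsilon$ are comparable. In [5] they treated nonlinear systems with state-dependent noise. Dhama and Spiliopoulos [6] obtained bounds that are uniform in time under a contractivity assumption. Renewal sampling without external noise was analysed in [4].

The closest work is that of Iyer and Kumar [8], who combine renewal sampling and noise in the model
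$$dX_t^{\varepsilon,n}=\big(AX_t^{\varepsilon,n}-BKX^{\varepsilon,n}_{\pi^n(t)}\big)\,dt+\varepsilon\,dW_t,\qquad X_0^{\varepsilon,n}=x_0. \tag{1.1}$$
Here $\pi^n(t)$ is the most recent sampling time. Let $x$ be the ideal trajectory and $Z^{\varepsilon,n}=(X^{\varepsilon,n}-x)/\varepsilon$. Suppose that $1/(n\varepsilon)\to\mathsf c<\infty$, and put $\varkappa=|1/(n\varepsilon)-\mathsf c|$. Their main result [8, Theorem 2.2], read for the rescaled difference that its proof estimates, is
$$\mathbb E\sup_{t\le T}|Z_t^{\varepsilon,n}-Z_t|\le C\big(\mathsf c\,n^{-1/4}+\varkappa+n^{-1/2}\big), \tag{1.2}$$
where $Z$ is Gaussian. They assume that $A$ is invertible, that $A$ commutes with $BK$, and that the gaps have a finite moment generating function.

### 1.1 The Novelty and Methods

Estimate (1.2) controls Lipschitz functionals of the path. It does not control general events, such as the acceptance region of a test applied to a recorded trajectory. We compare the two laws in total variation and relative entropy, without the invertibility and commutation assumptions. When $BKx_t$ is not constant, we obtain the following.

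1. With three moments and $0<\mathsf c<\infty$, the laws converge in total variation exactly when the gaps are non-arithmetic (Theorem 2.1). Thus Poisson sampling becomes undetectable from the trajectory, while periodic sampling does not.
2. With six moments and Cramér's condition, we compute the distance asymptotically, including the constant (Theorem 2.2). For $\mathsf c<\infty$ its exact order is $\varkappa+n^{-1/2}$.
3. Under the same assumptions, a Gaussian approximation persists for $\mathsf c=\infty$, where [8] gives a deterministic limit. It holds precisely when $\varepsilon\gg n^{-5/4}$ (Corollary 2.3). Theorem 2.4 gives the critical exponent for heavier polynomial tails.

We also show that, with four moments, $n^{-1/4}$ can be replaced by $n^{-1/2}$ in (1.2) itself (Proposition 2.5).

Applying Girsanov's theorem with the sampling times frozen is not enough. The drift contains the time elapsed since the last sample, and for $\mathsf c>0$ its oscillation does not vanish in $L^2$. The law of the trajectory, however, depends only on the conditional mean of the drift given the observed past. We show that this filtered drift is asymptotically a Gaussian moving average with an explicit kernel.

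The filtering tools are classical: Kailath's likelihood ratio formula [9] and the representation theorem of Fujisaki, Kallianpur and Kunita [7]. Anugu and Borkar [1] have used filtering to obtain averaging rates for slow-fast diffusions. It is also known in other settings that a weak centred random signal in Gaussian noise is visible only at fourth order in its amplitude. See Lev, Peled and Peres [10] for independent signs, and Das, Nagaraj and Raj [12] for stochastic gradient Langevin dynamics. The same mechanism lies behind our exponent $5/4$.

### 1.2 Plan of the paper

Section 2 states the results, and Section 3 develops the renewal and filtering estimates. Section 4 decomposes the drift and proves Theorem 2.1 and Proposition 2.5. Sections 5 and 6 prove Theorems 2.2 and 2.4. Section 7 treats nonlinear systems.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, the Hilbert–Schmidt norm of a matrix, or the norm of a Hilbert space. The $L^p(\mathbb P)$ norm is $\|\cdot\|_p$, and $\|\cdot\|_{p,\xi}$ is its conditional version given all the gaps. Constants $C$ may depend on the coefficients, the initial state, the horizon $T$, the gap law and the exponents in use. Limits are taken as $n\to\infty$ with $\varepsilon=\varepsilon_n\in(0,1]$ tending to $0$. The symbol $\sim$ means that the ratio tends to $1$.

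For continuous processes on $[0,T]$, $\mathsf{TV}(X,Y)=\sup_E|\mathbb P(X\in E)-\mathbb P(Y\in E)|$, and $\mathsf D(X\|Y)$ is the relative entropy of their laws. Pinsker's inequality reads $\mathsf{TV}\le\sqrt{\mathsf D/2}$. With $\Phi$ the standard normal distribution function, set
$$\Theta(s)=2\Phi(s/2)-1,\qquad s\in[0,\infty].$$
Then $\Theta(s)\sim s/\sqrt{2\pi}$ as $s\to0$.

## 2. Problem Formulation, Assumptions and Main Results

Let $\xi_1,\xi_2,\dots$ be i.i.d. positive random variables with mean $\mu$ and $\mathbb E\xi_1^2<\infty$. Put $\tau_k=\xi_1+\dots+\xi_k$, $\tau_0=0$ and $N_r=\max\{k:\tau_k\le r\}$. The age, the residual life and the current gap are
$$a_r=r-\tau_{N_r},\qquad b_r=\tau_{N_r+1}-r,\qquad \zeta_r=a_r+b_r.$$
Samples are taken at the times $\tau_k/n$, so $\pi^n(t)=t-a_{nt}/n$.

The gap law is *arithmetic* if it is carried by $h\mathbb Z$ for some $h>0$. In that case $h$ denotes the largest such number. Otherwise we set $h=0$. Define
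$$M=\frac{\mathbb E\xi_1^2}{2\mu},\qquad m(r)=\mathbb Ea_r-M,\qquad G(r)=\frac{\mathbb E(\xi_1-r)_+}{\mu}.$$
The stationary pair $(a_\infty,b_\infty)$ has the law given by
$$\mathbb Ef(a_\infty,b_\infty)=\mu^{-1}\,\mathbb E\int_0^{\xi_1}f(y,\xi_1-y)\,dy.$$
Thus $M=\mathbb Ea_\infty$ and $G(r)=\mathbb P(b_\infty>r)$. If $\mathbb E\xi_1^3<\infty$, let $\rho(r)$ be the autocovariance at lag $r$ of the stationary age process. It is continuous, and $\rho(0)>0$.

Some results require
$$\int_0^\infty m(r)^2\,dr<\infty. \tag{H}$$
By Lemma 3.3, (H) forces $h=0$. It holds whenever $\mathbb E\xi_1^3<\infty$ and Cramér's condition $\limsup_{|\theta|\to\infty}|\mathbb Ee^{i\theta\xi_1}|<1$ is satisfied. Every law with an absolutely continuous component satisfies Cramér's condition.

Let $X^{\varepsilon,n}$ solve (1.1), where $x_0\in\mathbb R^d$ is deterministic and $W$ is a $d$-dimensional Brownian motion independent of the gaps. The matrices $A,B,K$ are arbitrary, of compatible sizes. Write
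$$F=A-BK,\qquad H=BK,\qquad x_t=e^{tF}x_0,\qquad v_t=H\dot x_t,\qquad \lambda=\frac1{n\varepsilon}.$$
As in [8], Regimes 1, 2 and 3 mean that $\mathsf c=\lim\lambda$ is zero, positive and finite, or infinite. For $\gamma\in\mathbb R$, define the Gaussian process $Z^\gamma$ by
$$dZ_t^\gamma=(FZ_t^\gamma+\gamma Mv_t)\,dt+dW_t,\qquad Z_0^\gamma=0. \tag{2.1}$$
The limit in (1.2) is $Z^{\mathsf c}$. (Its sampling drift is printed with a minus sign in [8]. The equation for $Z^{\varepsilon,n}$ there gives the plus sign, in agreement with [6].)

**Theorem 2.1 (Central limit theorem in total variation).** *Suppose that $\mathbb E\xi_1^3<\infty$ and $\lambda\to\mathsf c<\infty$. Put $\Sigma_*^2=\frac{\mathsf c^2h^2}{12}\int_0^T|v_t|^2dt$. Then*
$$\mathsf D(Z^{\varepsilon,n}\|Z^{\mathsf c})\to\tfrac12\Sigma_*^2,\qquad \mathsf{TV}(Z^{\varepsilon,n},Z^{\mathsf c})\to\Theta(\Sigma_*).$$
*In particular, in Regime 2 with $v\not\equiv0$, both quantities tend to zero if and only if the gap law is non-arithmetic.*

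To describe the rate, let $\gamma=\gamma_n$ be any real sequence, and set
$$J(\lambda)=\lambda^2|v_0|^2\int_0^\infty m(r)^2dr+\int_0^T\!\!\int_0^\infty\big|\lambda^2\rho(r)v_tv_t^\top+G(r)H\big|^2\,dr\,dt, \tag{2.2}$$
$$\Sigma_n^2=(\lambda-\gamma)^2M^2\int_0^T|v_t|^2dt+\frac{J(\lambda)}n. \tag{2.3}$$

**Theorem 2.2 (Exact rate).** *Suppose that $\mathbb E\xi_1^6<\infty$, that (H) holds, and that $v\not\equiv0$. Then $J(\lambda)\asymp1+\lambda^4$ on $[0,\infty)$. For all sequences $\varepsilon_n\to0$ and $\gamma_n$,*
$$\mathsf{TV}(Z^{\varepsilon,n},Z^\gamma)\sim\Theta(\Sigma_n).$$
*If moreover $\lambda^2=o(n)$, then $\mathsf D(Z^{\varepsilon,n}\|Z^\gamma)\sim\frac12\Sigma_n^2$.*

**Corollary 2.3.** *Under the assumptions of Theorem 2.2, the following hold.*

*(a) In Regimes 1 and 2,*
$$\mathsf{TV}(Z^{\varepsilon,n},Z^{\mathsf c})\asymp\varkappa+n^{-1/2},\qquad \mathsf D(Z^{\varepsilon,n}\|Z^{\mathsf c})\asymp\varkappa^2+n^{-1}.$$

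*(b) If $n^{-5}\varepsilon^{-4}\to\vartheta\in[0,\infty]$, then*
$$\mathsf{TV}(Z^{\varepsilon,n},Z^\lambda)\to\Theta\bigg(\Big(\vartheta\int_0^\infty\rho(r)^2dr\int_0^T|v_t|^4dt\Big)^{1/2}\bigg).$$
*This distance tends to zero if and only if $n^{5/4}\varepsilon\to\infty$.*

With fewer than six moments, a single long gap can reveal the sampling sooner. Put $q(p)=\frac32(1-\frac1p)$, so that $q(3)=1$ and $q(6)=\frac54$.

**Theorem 2.4 (Heavy tails).**

*(i) Let $3\le p<6$. If $\mathbb E\xi_1^p<\infty$, (H) holds and $\liminf n^{q(p)}\varepsilon>0$, then $\mathsf{TV}(Z^{\varepsilon,n},Z^\lambda)\to0$.*

*(ii) Suppose that $v\not\equiv0$ and $\liminf_{y\to\infty}y^\alpha\,\mathbb P(\xi_1>y)>0$ for some $\alpha>2$. If $\varepsilon=O(n^{-q})$ with $q>q(\alpha)$, then $\mathsf{TV}(Z^{\varepsilon,n},Z^\lambda)\to1$.*

Our last statement concerns the norm used in (1.2).

**Proposition 2.5.** *If $\mathbb E\xi_1^4<\infty$, then for all $n$, $\varepsilon\in(0,1]$ and $\gamma\in\mathbb R$,*
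$$\mathbb E\sup_{t\le T}|Z_t^{\varepsilon,n}-Z_t^\gamma|\le C\big(|\lambda-\gamma|+(1+\lambda)n^{-1/2}\big).$$

**Remark 2.6.** Under the assumptions of Theorem 2.2, let $n^{-3/2}\ll\varepsilon\ll n^{-5/4}$. Then $Z^{\varepsilon,n}-Z^\lambda\to0$ in the mean uniform norm, although the two laws are asymptotically singular.

**Remark 2.7.** Pareto laws of index $\alpha$ show that the moment exponents are optimal. For $2<\alpha<3$, Theorem 2.4(ii) gives $\mathsf{TV}(Z^{\varepsilon,n},Z^{\mathsf c})\to1$ in Regime 2 with $v\not\equiv0$, because $\mathsf{TV}(Z^\lambda,Z^{\mathsf c})\le C\varkappa$. For $3<\alpha<6$, the two parts show that the critical exponent of $\varepsilon$ is $q(\alpha)<5/4$.

**Remark 2.8.** For exponential gaps of mean one, $M=1$ and $-m(r)=\rho(r)=G(r)=e^{-r}$. Hence
$$J(\lambda)=\frac12\Big(\lambda^2|v_0|^2+\int_0^T|\lambda^2v_tv_t^\top+BK|^2dt\Big).$$

## 3. Preliminaries

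We work in the following setting. The filtration $(\mathcal W_t)$ is independent of the gaps, and $W$ is a $(\mathcal W_t)$-Brownian motion. Let
$$\mathcal G_t=\mathcal W_t\vee\sigma(a_r,b_r:r\le nt).$$
Given $\mathcal G_t$, the renewal process starts afresh at the epoch $nt+b_{nt}$. Let $u$ be $(\mathcal G_t)$-progressive with $\sup_{t\le T}\|u_t\|_2<\infty$, and put
$$V_t=W_t+\int_0^tu_s\,ds.$$
All these objects may depend on $n$.

Let $(\mathcal F_t)$ be the augmented filtration of $V$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and
$$\operatorname{Cov}_t(\Gamma,\Gamma')=\mathbb E_t[\Gamma\Gamma'^\top]-\mathbb E_t\Gamma\;\mathbb E_t\Gamma'^\top.$$
The filtered drift is a progressive version of $\hat u_t=\mathbb E_tu_t$.

### 3.1 Classical Results from Literature

**Theorem 3.1** ([7], [9], [11, Chapters 5 and 7]). *The process $\hat W_t=V_t-\int_0^t\hat u_sds$ is an $(\mathcal F_t)$-Brownian motion. Every square integrable $(\mathcal F_t)$-martingale is a constant plus a stochastic integral against $\hat W$. The law of $V$ has a density with respect to Wiener measure, and its logarithm evaluated at $V$ is*
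$$\Lambda=\int_0^T\hat u_t\cdot d\hat W_t+\frac12\int_0^T|\hat u_t|^2dt.$$
*Consequently,*
$$2\mathsf D(V\|W)=\mathbb E\int_0^T|\hat u_t|^2dt\le\mathbb E\int_0^T|u_t|^2dt. \tag{3.1}$$

**Theorem 3.2** (Renewal theorem, [2, Chapters I and V]). *The renewal measure $\mathcal U=\sum_{k\ge0}\mathbb P(\tau_k\in\cdot)$ satisfies $\mathcal U((r-y,r])\le C(1+y)$ for $r,y\ge0$. If $h=0$, then $(a_r,b_r)$ converges in law to $(a_\infty,b_\infty)$. If $h>0$, then $\mathcal U(\{kh\})\to h/\mu$.*

We also use the following consequence of the Dambis–Dubins–Schwarz theorem. If continuous martingales start at zero and their brackets at time $T$ tend to $1$ in probability, then their terminal values converge in law to a standard normal variable.

### 3.2 Key estimates

**Lemma 3.3.**

*(i) For measurable $f\ge0$, $\sup_r\mathbb Ef(\zeta_r)\le C\,\mathbb E[(1+\xi_1)f(\xi_1)]$. In particular, $(\zeta_r^{k-1})_{r\ge0}$ is uniformly integrable if $\mathbb E\xi_1^k<\infty$.*

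*(ii) If $h=0$, then $m(r)\to0$. If $h>0$, then $m(r)=h(\{r/h\}-\frac12)+o(1)$, where $\{\cdot\}$ is the fractional part. In the latter case, for bounded measurable $f$, $\mathbb Ef(a_r,b_r)$ differs by $o(1)$ from an $h$-periodic function of $r$.*

*(iii) Cramér's condition and $\mathbb E\xi_1^3<\infty$ imply (H).*

*Proof.* (i) Summing over the index of the last renewal gives $\mathbb Ef(\zeta_r)=\mathbb E[f(\xi_1)\,\mathcal U((r-\xi_1,r])]$. Apply Theorem 3.2.

(ii) For $h=0$, use weak convergence and (i). For $h>0$ and $r=kh+y$ with $0\le y<h$,
$$\mathbb Ef(a_r,b_r)=\sum_{j=0}^k\mathcal U(\{(k-j)h\})\,\mathbb E\big[f(jh+y,\xi_1-jh-y);\,\xi_1>jh\big].$$
By dominated convergence, we may replace the weights by $h/\mu$ and sum over all $j\ge0$, with an error $o(1)$ uniformly in $y$. This also applies to $f(a,b)=a$, since $\mathbb E\xi_1^2<\infty$. The limit is then
$$\frac h\mu\sum_{j\ge0}(jh+y)\,\mathbb P(\xi_1>jh)=M+y-\frac h2.$$

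(iii) For $\operatorname{Re}z\ge0$, let $\mathcal L(z)=\mathbb Ee^{-z\xi_1}$ and
$$\mathcal T(z)=\int_0^\infty e^{-zr}\,\mathbb P(\xi_1>r)\,dr=\frac{1-\mathcal L(z)}z.$$
We have $\mathbb Ea_r=\int_{[0,r]}(r-s)\mathbb P(\xi_1>r-s)\,\mathcal U(ds)$. Hence the bounded function $m$ has Laplace transform
$$-\frac{\mathcal T'(z)+M\mathcal T(z)}{1-\mathcal L(z)},\qquad\operatorname{Re}z>0.$$
The numerator vanishes at $0$ and has a bounded derivative, while the denominator is asymptotic to $\mu z$. So the transform is bounded near $0$.

Away from $0$, the numerator is $O(1/|z|)$ and $|\mathcal L|$ is bounded away from $1$. The latter holds on the imaginary axis by Cramér's condition, in a thin adjacent strip because $|\mathcal L'|\le\mu$, and elsewhere because $|\mathcal L(z)|\le\mathcal L(\operatorname{Re}z)$.

The transform is therefore bounded by $C/(1+|z|)$. By Plancherel's theorem, $\int_0^\infty e^{-2sr}m(r)^2dr\le C$ for all $s>0$. Let $s\downarrow0$. ∎

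The next identity is a form of the filtering equation of [7].

**Lemma 3.4.** *Let $\Gamma=\Gamma_0+\int_0^T\psi_s\,dW_s$, where $\Gamma_0$ and $\psi_s$ are functions of the gaps with $\mathbb E|\Gamma_0|^2+\mathbb E\int_0^T|\psi_s|^2ds<\infty$. Then*
$$\mathbb E_t\Gamma=\mathbb E\Gamma+\int_0^t\big(\mathbb E_s\psi_s+\operatorname{Cov}_s(\Gamma,u_s)\big)\,d\hat W_s.$$
*Inside the covariance, $\Gamma$ may be replaced by $\mathbb E[\Gamma|\mathcal G_s]$.*

*Proof.* We may take $\Gamma$ scalar. By Theorem 3.1, $\mathbb E_t\Gamma=\mathbb E\Gamma+\int_0^t\kappa_s\,d\hat W_s$ for some row vector process $\kappa$. Let $\theta$ be bounded, simple and $(\mathcal F_t)$-predictable. Using $d\hat W=dW+(u-\hat u)dt$, and the Itô isometry in the filtration enlarged by all the gaps, we get
$$\mathbb E\int_0^T\kappa_s\theta_s\,ds=\mathbb E\Big[\Gamma\int_0^T\theta_s\cdot d\hat W_s\Big]=\mathbb E\int_0^T\big(\psi_s+\Gamma(u_s-\hat u_s)^\top\big)\theta_s\,ds.$$
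Conditioning the last integrand on $\mathcal F_s$ identifies $\kappa$. The final assertion holds because $u_s$ and $(V_r)_{r\le s}$ are $\mathcal G_s$-measurable. ∎

We next show that the observed path says asymptotically nothing about the present position within a gap.

**Lemma 3.5.** *Suppose that $\sup_t\|u_t-\mathbb Eu_t\|_2^2=o(n)$ and $\mathbb E\xi_1^k<\infty$ for some $k\ge2$. Let $p\ge1$, and let $f$ be a continuous map from $[0,\infty)^2$ to a separable Hilbert space with $|f(a,b)|^p\le C(1+a+b)^{k-1}$. Then, for each $t\in(0,T]$,*
$$\big\|\mathbb E_tf(a_{nt},b_{nt})-\mathbb Ef(a_{nt},b_{nt})\big\|_p\to0.$$
*If $h=0$, then also $\mathbb Ef(a_{nt},b_{nt})\to\mathbb Ef(a_\infty,b_\infty)$.*

*Proof.* Multiply $f$ by a continuous cut-off and project onto a finite-dimensional subspace. By Lemma 3.3(i), this changes $f(a_r,b_r)$ by arbitrarily little in $L^p$, uniformly in $r$. We may therefore assume that $f$ is real and bounded, and that $p=2$. The last assertion now follows from Theorem 3.2.

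Put $\Gamma=f(a_{nt},b_{nt})$ and $\bar f(r)=\mathbb Ef(a_r,b_r)$. Fix $L>0$ and let $s=t-L/n$, with $n$ large enough that $s>0$. Lemma 3.4 and the conditional Cauchy–Schwarz inequality give
$$\|\mathbb E_t\Gamma-\mathbb E_s\Gamma\|_2^2\le\frac Ln\,\sup|f|^2\,\sup_r\|u_r-\mathbb Eu_r\|_2^2\to0.$$
Also, $\|\mathbb E_s\Gamma-\mathbb E\Gamma\|_2\le\|\mathbb E[\Gamma|\mathcal G_s]-\bar f(nt)\|_2$.

On $\{b_{ns}\le L/2\}$ we have $\mathbb E[\Gamma|\mathcal G_s]=\bar f(L-b_{ns})$. The arguments $L-b_{ns}$ and $nt$ are both at least $L/2$. They differ by the renewal epoch $ns+b_{ns}$, which is a multiple of $h$ if $h>0$. By Theorem 3.2 and Lemma 3.3(ii), $\bar f(L-b_{ns})-\bar f(nt)$ tends to zero as $L\to\infty$, uniformly on this event and in $n$. Finally, $\mathbb P(b_{ns}>L/2)\le C/L$. Let $n\to\infty$ and then $L\to\infty$. ∎

Once the energy of the filtered drift concentrates, it determines both distances.

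**Lemma 3.6.** *Let $s_n>0$, and suppose that $I_n=s_n^{-2}\int_0^T|\hat u_t|^2dt\to1$ in $L^1$. Then $\mathsf D(V\|W)\sim s_n^2/2$ and $\mathsf{TV}(V,W)\sim\Theta(s_n)$.*

*Proof.* The first claim follows from (3.1). For the second, write
$$\mathsf{TV}(V,W)=\mathbb E(1-e^{-\Lambda})_+,\qquad\Lambda=s_n\mathcal N_n+\tfrac12s_n^2I_n.$$
Here $\mathbb E\mathcal N_n^2\to1$, and $\mathcal N_n$ converges in law to a standard normal variable $\mathcal N$. Passing to subsequences, assume that $s_n\to s\in[0,\infty]$.

If $s=\infty$, then $\Lambda\to\infty$ in probability, and the distance tends to $1$. If $0<s<\infty$, it tends to $\mathbb E(1-e^{-s\mathcal N-s^2/2})_+=\Theta(s)$.

If $s=0$, then $s_n^{-1}(1-e^{-\Lambda})_+$ converges in law to $\mathcal N_+$. It is bounded by the uniformly integrable sequence $|\mathcal N_n|+s_nI_n/2$, so its mean tends to $1/\sqrt{2\pi}$. ∎

## 4. Proofs of Theorem 2.1 and Proposition 2.5

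Write $X=X^{\varepsilon,n}$ and take
$$u_t=\varepsilon^{-1}H(X_t-X_{\pi^n(t)})-\gamma Mv_t.$$
Then $Z^{\varepsilon,n}$ solves (2.1) with $V$ in place of $W$. The solution map of (2.1) is a homeomorphism of the space of continuous paths starting at $0$. Hence
$$\mathsf{TV}(Z^{\varepsilon,n},Z^\gamma)=\mathsf{TV}(V,W),\qquad\mathsf D(Z^{\varepsilon,n}\|Z^\gamma)=\mathsf D(V\|W). \tag{4.1}$$
Set
$$\delta_t=\frac{a_{nt}}n,\qquad\Delta=\int_0^T\delta_t\,dt,\qquad w_t=W_t-W_{\pi^n(t)},\qquad\beta=(\lambda-\gamma)M.$$

**Lemma 4.1.** *With $H_t=H$, we have*
$$u_t=\big(\lambda(a_{nt}-M)+\beta\big)v_t+H_tw_t+e_t, \tag{4.2}$$
*where, for every $p\ge1$,*
$$\|e_t\|_{p,\xi}\le C\big(\lambda a_{nt}+\sqrt{\delta_t}\big)(\varepsilon+\delta_t+\Delta). \tag{4.3}$$

*Proof.* The drift of $X-x$ at time $s$ is
$$A(X_s-x_s)-H(X_{\pi^n(s)}-x_{\pi^n(s)})+H(x_s-x_{\pi^n(s)}).$$
Gronwall's lemma gives $S:=\sup_{t\le T}|X_t-x_t|\le C(\Delta+\varepsilon\sup_{t\le T}|W_t|)$. Since $\delta_t/\varepsilon=\lambda a_{nt}$, identity (4.2) holds with
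$$e_t=\varepsilon^{-1}H\int_{\pi^n(t)}^t\big(AX_s-HX_{\pi^n(t)}-Fx_t\big)\,ds.$$
Thus $|e_t|\le C\lambda a_{nt}(S+\delta_t)$, which implies (4.3). ∎

The proofs of Theorems 2.1, 2.2 and 2.4 use only (4.1)–(4.3) and the fact that $v_t=H_tz_t$ for continuous deterministic functions $H_t$ and $z_t$. Here $z=\dot x$. For use in Section 7, we allow $H_t$ to depend on time, also in (2.2).

We record three consequences of Lemma 4.1. The variable $\varepsilon+\delta_t+\Delta$ is bounded, with mean at most $\varepsilon+C/n$. Moreover,
$$\lambda a_{nt}+\sqrt{\delta_t}\le(\lambda+n^{-1/2})(1+a_{nt}).$$
If $\mathbb E\xi_1^k<\infty$ with $k\ge3$, the uniform integrability in Lemma 3.3(i) therefore gives
$$\sup_t\|w_t\|_{k-1}\le Cn^{-1/2},\qquad\sup_t\|e_t\|_{k-1}=o(\lambda+n^{-1/2}). \tag{4.4}$$
If $k\ge2p+1$, the Cauchy–Schwarz inequality and $\lambda\varepsilon=1/n$ give
$$\sup_t\|e_t\|_p\le C(\lambda+n^{-1/2})(\varepsilon+n^{-1})=o\big((1+\lambda)n^{-1/2}\big). \tag{4.5}$$

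**Proof of Theorem 2.1.** Take $\gamma=\mathsf c$, so that $\beta\to0$. Apply (4.4) with $k=3$, and Lemma 3.5 with $f(a,b)=a$ and $p=2$. Dominated convergence in $t$ yields
$$\mathbb E\int_0^T|\hat u_t-\lambda m(nt)v_t|^2dt\to0.$$
The square of $h(\{r/h\}-\frac12)$ has mean $h^2/12$ over a period. Since $v$ is continuous, Lemma 3.3(ii) gives, for $h=0$ as well as $h>0$,
$$\int_0^Tm(nt)^2|v_t|^2dt\to\frac{h^2}{12}\int_0^T|v_t|^2dt.$$
Thus $\int_0^T|\hat u_t|^2dt\to\Sigma_*^2$ in $L^1$. If $\Sigma_*>0$, apply Lemma 3.6. If $\Sigma_*=0$, apply (3.1) and Pinsker's inequality. ∎

**Proof of Proposition 2.5.** We have $Z_t^{\varepsilon,n}-Z_t^\gamma=\int_0^te^{(t-s)F}u_s\,ds$. By (4.4) and (4.5) with $p=1$, the terms $\beta v$, $Hw$ and $e$ satisfy the required bound. For the remaining term, integrate by parts, using that $s\mapsto e^{-sF}v_s$ is $C^1$. It then suffices to prove
$$\mathbb E\sup_{r\le nT}\Big|\int_0^r(a_s-M)\,ds\Big|\le C\sqrt n.$$
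At $r=\tau_k$ the integral equals $\sum_{j\le k}(\xi_j^2/2-M\xi_j)$, a centred random walk with finite variance. The stopping time $\nu=N_{nT}+1$ has mean $O(n)$. By Doob's inequality and Wald's identity, the maximum modulus of the walk up to $\nu$ has second moment $O(n)$. The incomplete gap contributes at most $\max_{j\le\nu}(\xi_j^2+M\xi_j)$. Its second moment is at most $\mathbb E\nu\;\mathbb E(\xi_1^2+M\xi_1)^2=O(n)$. ∎

## 5. Proof of Theorem 2.2

Throughout this section, $\mathbb E\xi_1^6<\infty$ and (H) holds, so $h=0$. Let $\mathbb H=L^2(0,\infty)$, and define $\chi,\phi:[0,\infty)^2\to\mathbb H$ by
$$\chi(a,b)(r)=\mathbf 1_{\{r<b\}},\qquad\phi(a,b)(r)=(a+r-M)\mathbf 1_{\{r<b\}}+m(r-b)\mathbf 1_{\{r\ge b\}}.$$
By regeneration, $\phi(a,b)(r)+M$ is the expected age $r$ time units after the state $(a,b)$. Both maps are continuous, because translation is continuous in $L^2$, and
$$|\chi(a,b)|^2=b,\qquad|\phi(a,b)|^2\le C(1+a+b)^3. \tag{5.1}$$
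In particular, $G=\mathbb E\chi(a_\infty,b_\infty)$ and $\rho=\operatorname{Cov}(\phi(a_\infty,b_\infty),a_\infty)$ belong to $\mathbb H$. Hence $J$ is finite.

The next two propositions apply to any drift of the form (4.2), in the setting of Section 3, for which
$$\begin{gathered}\lambda^2=o(n),\qquad J(\lambda)\ge C^{-1}(1+\lambda^4),\\ \sup_t\|e_t\|_2=o\big((1+\lambda^2)n^{-1/2}\big),\qquad\sup_t\|e_t\|_5=o(1+\lambda).\end{gathered} \tag{5.2}$$
The sequence $\beta$ is arbitrary, and $\Sigma_n^2=\beta^2\int_0^T|v_t|^2dt+J(\lambda)/n$. Define
$$\bar\ell_t=(\lambda m(nt)+\beta)v_t,\qquad k(t,s)=\lambda^2\rho(n(t-s))\,v_tv_s^\top+G(n(t-s))H_t,$$
$$\ell_t=\bar\ell_t+\int_0^tk(t,s)\,d\hat W_s.$$

**Proposition 5.1.** *Under (5.2), $\mathbb E\int_0^T|\hat u_t-\ell_t|^2dt=o(\Sigma_n^2)$.*

**Proposition 5.2.** *Under (5.2), $\Sigma_n^{-2}\int_0^T|\ell_t|^2dt\to1$ in $L^2$.*

**Proof of Theorem 2.2 and Corollary 2.3.**

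*Step 1: the size of $J$.* The function $J$ is a quadratic polynomial in $\lambda^2$, with leading coefficient $\int_0^\infty\rho^2\int_0^T|v|^4>0$. Since $v\not\equiv0$, we have $H\not\equiv0$, so $J(0)>0$.

Suppose that $J(\lambda)=0$ for some $\lambda>0$. Since $m$ is nonzero near $0$, we get $v_0=0$. Letting $r\downarrow0$ in the second integrand of (2.2) gives $\lambda^2\rho(0)v_tv_t^\top+H_t=0$ for all $t$. Applying this matrix to $z_t$ yields
$$\big(1+\lambda^2\rho(0)\,v_t\cdot z_t\big)v_t=0.$$
The zero set of $v$ is therefore open and closed in $[0,T]$, and it contains $0$. This contradicts $v\not\equiv0$. Hence $J(\lambda)\asymp1+\lambda^4$.

*Step 2: the case $\lambda^2=o(n)$.* Conditions (5.2) follow from Step 1, (4.4) and (4.5). Propositions 5.1 and 5.2 and the Cauchy–Schwarz inequality give $\Sigma_n^{-2}\int_0^T|\hat u_t|^2dt\to1$ in $L^1$. Lemma 3.6 and (4.1) prove both asymptotic formulas.

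*Step 3: the remaining case.* By a subsequence argument, we may assume that $\lambda^2/n$ is bounded away from zero. Then $\Sigma_n\to\infty$, and we must show that $\mathsf{TV}(V,W)\to1$.

Let $\theta=n^{1/3}/\lambda$, which tends to zero, and let $W'$ be a Brownian motion independent of everything else. Put
$$\tilde V=\theta V+\sqrt{1-\theta^2}\,W',\qquad\tilde W=\theta W+\sqrt{1-\theta^2}\,W'.$$
The same Markov kernel has been applied to both laws, so $\mathsf{TV}(\tilde V,\tilde W)\le\mathsf{TV}(V,W)$. After enlarging $\mathcal W_t$ by the past of $W'$, the process $\tilde W$ is a Brownian motion and $\tilde V$ has drift $\theta u$. This drift has the form (4.2), with $(\lambda,\beta,H_t,e_t)$ replaced by
$$\big(n^{1/3},\ \theta\beta,\ 0,\ \theta(H_tw_t+e_t)\big).$$
By (4.4) and (4.5), the new remainder is $O(n^{-1/6})$ in $L^2$ and $o(n^{1/3})$ in $L^5$. The new $J$ is at least $n^{4/3}\int\rho^2\int|v|^4$. So (5.2) holds, and the new $\Sigma_n$ tends to infinity. As in Step 2, $\mathsf{TV}(\tilde V,\tilde W)\to1$.

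*Step 4: the corollary.* In (a), $\Sigma_n^2\asymp\varkappa^2+1/n\to0$. In (b), use $\lambda^4/n=n^{-5}\varepsilon^{-4}$ and
$$J(\lambda)=\lambda^4\int_0^\infty\rho^2\int_0^T|v|^4+O(1+\lambda^2).\qquad∎$$

### 5.1 The Filtered Drift: Proof of Proposition 5.1

Write $\phi_s=\phi(a_{ns},b_{ns})$ and $\chi_s=\chi(a_{ns},b_{ns})$. For $s\le t$, let $r=n(t-s)$. Then $\chi_s(r)$ is the indicator that no sample is taken in $(s,t]$. Consequently $w_t=\int_0^t\chi_s(n(t-s))\,dW_s$, and
$$\mathbb E[a_{nt}-M\,|\,\mathcal G_s]=\phi_s(r),\qquad\mathbb E[w_t\,|\,\mathcal G_s]=\chi_s(r)w_s.$$
For fixed $t$, apply Lemma 3.4 to $u_t-e_t$. This gives
$$\hat u_t-\mathbb E_te_t=\bar\ell_t+\int_0^t\Big\{\lambda v_t\operatorname{Cov}_s(\phi_s(r),u_s)+H_t\,\mathbb E_s\chi_s(r)+H_t\operatorname{Cov}_s(\chi_s(r)w_s,u_s)\Big\}\,d\hat W_s.$$
Subtract $\ell_t$, use the Itô isometry, and integrate in $t$. For fixed $s$, change variables from $t$ to $r$. We obtain
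$$\mathbb E\int_0^T|\hat u_t-\ell_t|^2dt\le C\sup_t\|e_t\|_2^2+\frac Cn\int_0^T\big(\lambda^2E_1(s)^2+E_2(s)^2+E_3(s)^2\big)\,ds, \tag{5.3}$$
where the following are norms of random variables with entries in $\mathbb H$:
$$\begin{aligned}E_1(s)&=\|\operatorname{Cov}_s(\phi_s,u_s)-\lambda\rho\,v_s^\top\|_2,\\ E_2(s)&=\|\mathbb E_s\chi_s-G\|_2,\\ E_3(s)&=\|\operatorname{Cov}_s(\chi_sw_s,u_s)\|_2.\end{aligned}$$
The deterministic term $\beta v_s$ does not affect these covariances. Hölder's and Jensen's inequalities give
$$\|\operatorname{Cov}_s(\Gamma,\Gamma')\|_2\le2\|\Gamma\|_{10/3}\|\Gamma'\|_5. \tag{5.4}$$
By (5.1) and Lemma 3.3(i), the norms $\|\phi_s\|_{10/3}$ and $\|a_{ns}\|_5$ are bounded in $n$ and $s$.

*The $E_1$ term.* By (4.2) and (5.4),
$$E_1(s)\le C\lambda\,\|\operatorname{Cov}_s(\phi_s,a_{ns})-\rho\|_2+C\|H_sw_s+e_s\|_5.$$
The last term is $o(1+\lambda)$, uniformly in $s$. Apply Lemma 3.5 with $k=6$ to the functions $a\phi(a,b)$, $\phi(a,b)$ and $a$, taking $p=2$, $10/3$ and $5$ respectively. Its variance condition holds because $\|u_t-\mathbb Eu_t\|_2^2\le C(1+\lambda)^2=o(n)$. For each $s>0$, it follows that
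$$\operatorname{Cov}_s(\phi_s,a_{ns})=\mathbb E_s[a_{ns}\phi_s]-\mathbb E_s\phi_s\,\mathbb E_sa_{ns}\to\rho\quad\text{in }L^2(\mathbb P;\mathbb H).$$
By (5.4), these covariances are bounded in that norm. Dominated convergence gives $\int_0^TE_1(s)^2ds=o(1+\lambda^2)$.

*The $E_2$ term.* Lemma 3.5 applied to $\chi$, followed by dominated convergence, gives $\int_0^TE_2(s)^2ds\to0$.

*The $E_3$ term.* Conditioning on the gaps, we get
$$\|\chi_sw_s\|_{10/3}\le Cn^{-1/2}\big\|\sqrt{a_{ns}b_{ns}}\big\|_{10/3}\le Cn^{-1/2}.$$
By (5.4), $E_3(s)\le C(1+\lambda)n^{-1/2}\to0$, uniformly in $s$.

Together with (5.2), these estimates show that the right side of (5.3) is $o((1+\lambda^4)/n)=o(\Sigma_n^2)$. ∎

### 5.2 The Gaussian Part: Proof of Proposition 5.2

We use twice that
$$\int_0^T|f(nt)|\,dt=o(n^{-1/2})\qquad\text{for }f\in\mathbb H. \tag{5.5}$$
This is clear if $f$ has compact support. The general case follows by approximation and the Cauchy–Schwarz inequality.

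Let $\mathcal K$ be the operator on $L^2([0,T];\mathbb R^d)$ with kernel $k(t,s)\mathbf 1_{\{s<t\}}$, and put $Q=\int_0^T|\ell_t|^2dt$. Then
$$\mathbb EQ=\int_0^T|\bar\ell_t|^2dt+\|\mathcal K\|_{HS}^2.$$
By (5.5), the cross term in the first integral is $o(|\beta|\lambda n^{-1/2})=o(\Sigma_n^2)$. Dominated convergence then gives
$$\int_0^T|\bar\ell_t|^2dt=\beta^2\int_0^T|v_t|^2dt+\frac{\lambda^2|v_0|^2}n\int_0^\infty m(r)^2dr+o(\Sigma_n^2).$$
Next,
$$n\|\mathcal K\|_{HS}^2=\int_0^T\!\!\int_0^{nt}\big|\lambda^2\rho(r)v_tv_{t-r/n}^\top+G(r)H_t\big|^2\,dr\,dt.$$
This is a quadratic polynomial in $\lambda^2$. By dominated convergence, its coefficients tend to those of the double integral in (2.2). Hence $\mathbb EQ\sim\Sigma_n^2$.

Young's convolution inequality and (5.5) give
$$\|\mathcal K\|_{op}\le C(1+\lambda^2)\int_0^T\big(|\rho(nt)|+G(nt)\big)\,dt=o(\Sigma_n).$$
Let $\sigma_j$ be the singular values of $\mathcal K$. Since $\hat W$ is a Brownian motion,
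$$Q=c_0+\sum_j(c_j+\sigma_j\mathcal N_j)^2,$$
where the $\mathcal N_j$ are independent standard normal variables, the $c_j$ are constants, and $c_0\ge0$. Therefore
$$\operatorname{Var}Q=\sum_j(2\sigma_j^4+4\sigma_j^2c_j^2)\le4\|\mathcal K\|_{op}^2\,\mathbb EQ=o(\Sigma_n^4).\qquad∎$$

## 6. Proof of Theorem 2.4

In this section $\gamma=\lambda$, so $\beta=0$.

**Proof of (i).** Let $L=n^{1/p}$. The assumption on $\varepsilon$ says that $\lambda^2\le CL^{p-3}$. Define
$$\Gamma_t=a_{nt}\mathbf 1_{\{\zeta_{nt}\le L\}}-M,\qquad u_t'=\lambda\Gamma_tv_t,\qquad V_t'=W_t+\int_0^tu_s'\,ds.$$

*Step 1: $V$ is close to $V'$.* Let $\Omega_n=\{\zeta_r\le L\text{ for all }r\le nT\}$. By Wald's identity, $\mathbb P(\Omega_n^c)\le Cn\,\mathbb P(\xi_1>L)\to0$.

Given the gaps, $u'$ is deterministic. Subtract $\int u'$ from both paths, and apply (3.1) and Pinsker's inequality conditionally. This yields
$$\mathsf{TV}(V,V')\le\mathbb P(\Omega_n^c)+\frac12\Big(\mathbb E\,\mathbf 1_{\Omega_n}\int_0^T|H_tw_t+e_t|^2dt\Big)^{1/2}.$$
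On $\Omega_n$ we have $\delta_t+\Delta\le CL/n$. By (4.3), the last term is at most
$$Cn^{-1/2}+C(\lambda+n^{-1/2})(\varepsilon+L/n),$$
which tends to zero.

*Step 2: $V'$ is close to $W$.* Conditional expectations $\mathbb E_s$ now refer to $V'$. Put $m_L(r)=\mathbb E[a_r;\zeta_r\le L]-M$. Lemma 3.3(i) gives $|m_L-m|\le CL^{2-p}$. Hence
$$\int_0^{nT}m_L(r)^2dr\le CR,\qquad R:=1+L^{4-p}=o(L^{6-p}).$$
Abbreviate $(a,b,\zeta)=(a_{ns},b_{ns},\zeta_{ns})$ and $\bar\zeta=\zeta\wedge L$. With $r=n(t-s)$,
$$\mathbb E[\Gamma_t|\mathcal G_s]=\big((a+r)\mathbf 1_{\{\zeta\le L\}}-M\big)\mathbf 1_{\{r<b\}}+m_L(r-b)\mathbf 1_{\{r\ge b\}}.$$
The integral of its square over $0\le r\le nT$ is at most $C(\bar\zeta^3+\zeta+R)$. By (3.1), Lemma 3.4 and the conditional Cauchy–Schwarz inequality,
$$\mathsf D(V'\|W)\le\frac{C\lambda^2R}n+\frac{C\lambda^4}n\sup_s\mathbb E\Big[\mathbb E_s[\bar\zeta^3+\zeta+R]\;\mathbb E_s[\bar\zeta^2]\Big].$$
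Since $\|\zeta\|_2$ is bounded, Hölder's inequality bounds the last expectation by $C(\mathbb E\bar\zeta^5+R)$. Lemma 3.3(i) and dominated convergence give
$$\mathbb E\bar\zeta^5\le C\,\mathbb E\big[(1+\xi_1)(\xi_1\wedge L)^5\big]=o(L^{6-p}).$$
Finally, $\lambda^4/n\le CL^{p-6}$ and $\lambda^2R/n\le CL^{-2}$. Thus $\mathsf D(V'\|W)\to0$, and Pinsker's inequality completes the proof. ∎

**Proof of (ii).** We construct a test that finds one long gap. Choose $0<\eta<1/\alpha$ with $q>\frac32(1-\eta)$, and let $L=n^\eta$. Then
$$\frac{\lambda L^2/n}{\sqrt{L/n}}\ge C^{-1}n^{q-\frac32(1-\eta)}\gg\log n. \tag{6.1}$$
Choose a unit vector $\omega$ and an interval $[t_1,t_2]\subset(0,T)$ on which $\omega\cdot v_t\ge v_*>0$. Let $\mathcal E_n$ be the set of paths whose increment in direction $\omega$ exceeds $\sqrt{L/n}\,\log n$ on some interval $[jL/n,(j+1)L/n]\subset[0,T]$, $j\in\mathbb Z$. A union bound gives $\mathbb P(W\in\mathcal E_n)\to0$.

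By the law of large numbers, there is a deterministic set of at least $n/C$ indices whose gaps all lie inside $[nt_1,nt_2]$ with probability tending to one. Since $nL^{-\alpha}\to\infty$, one of these gaps exceeds $3L$ with probability tending to one. Also $\mathbb P(\Delta>n^{-1/2})\to0$.

With probability tending to one, therefore, $\Delta\le n^{-1/2}$ and there is a grid interval $I\subset[t_1,t_2]$, determined by the gaps, on which $L\le a_{nt}\le3L$. Condition on such gaps. The first term of (4.2) contributes at least $\lambda(L-M)v_*L/n$ to the increment of $\omega\cdot V$ over $I$. By (4.3), the other terms and the increment of $W$ have conditional $L^1$ norm $O(\sqrt{L/n})+o(\lambda L^2/n)$, uniformly over such gaps.

Markov's inequality and (6.1) give $\mathbb P(V\in\mathcal E_n)\to1$. ∎

## 7. Generalization to the Nonlinear Case

Consider the model of [8, Section 6],
$$dY_t=g(Y_t,Y_{\pi^n(t)})\,dt+\varepsilon\sigma(Y_t)\,dW_t,\qquad Y_0=y_0.$$

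**Hypothesis 7.1.** *The map $g:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ has a bounded Lipschitz derivative. The map $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ is Lipschitz, and its values are invertible with uniformly bounded inverses.*

Let $\bar g(y)=g(y,y)$, and let $y_t$ solve $\dot y=\bar g(y)$ from $y_0$. With $D_2g$ the derivative in the second variable, set
$$H_t=-\sigma(y_t)^{-1}D_2g(y_t,y_t)\,\sigma(y_t),\qquad z_t=\sigma(y_t)^{-1}\dot y_t,\qquad v_t=H_tz_t.$$
With state-dependent noise, the quadratic variation of $Y$ can distinguish it from a Gaussian approximation. We therefore compare $Y$ with the unsampled diffusion
$$d\bar Y_t^\gamma=\big(\bar g(\bar Y_t^\gamma)+\varepsilon\gamma M\sigma(\bar Y_t^\gamma)v_t\big)\,dt+\varepsilon\sigma(\bar Y_t^\gamma)\,dW_t,\qquad\bar Y_0^\gamma=y_0. \tag{7.1}$$

**Theorem 7.2.** *Under Hypothesis 7.1, Theorems 2.1, 2.2 and 2.4 and Corollary 2.3 hold with $(Y,\bar Y^\gamma)$ in place of $(Z^{\varepsilon,n},Z^\gamma)$, and with $H_t$ in place of $H$ in (2.2).*

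*If $\sigma$ is constant, then also*
$$\mathsf{TV}\big((\bar Y^\gamma-y)/\varepsilon,\ \mathsf Z^\gamma\big)\le C\varepsilon(1+\gamma^2),$$
*where $\mathsf Z^\gamma$ is the Gaussian process defined by $\mathsf Z_0^\gamma=0$ and*
$$d\mathsf Z_t^\gamma=\big(D\bar g(y_t)\mathsf Z_t^\gamma+\gamma M\sigma v_t\big)\,dt+\sigma\,dW_t.$$

*Proof.* The process $Y$ solves (7.1) with $V$ in place of $W$, where
$$u_t=\varepsilon^{-1}\sigma(Y_t)^{-1}\big(g(Y_t,Y_{\pi^n(t)})-g(Y_t,Y_t)\big)-\gamma Mv_t.$$
The Euler approximations of (7.1) converge in probability for both drivers $V$ and $W$. Passing to a common subsequence gives one measurable map that sends $V$ to $Y$ and $W$ to $\bar Y^\gamma$. Since $\sigma$ is invertible, Riemann sums give a common map in the other direction. The data processing inequality, applied both ways, proves the analogue of (4.1).

It remains to verify (4.3). Let $S=\sup_{t\le T}|Y_t-y_t|$. Conditionally on the gaps, the Burkholder–Davis–Gundy inequality and Gronwall's lemma give $\|S\|_{p,\xi}\le C(\varepsilon+\Delta)$ for every $p$. For $s\in[\pi^n(t),t]$ we have $|Y_s-y_t|\le S+C\delta_t$. Hence $R_t=Y_t-Y_{\pi^n(t)}$ satisfies
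$$\|R_t-\delta_t\dot y_t-\varepsilon\sigma(y_t)w_t\|_{p,\xi}\le C\big(\delta_t+\varepsilon\sqrt{\delta_t}\big)(\varepsilon+\delta_t+\Delta). \tag{7.2}$$
In particular, $\|R_t\|_{p,\xi}\le C(\delta_t+\varepsilon\sqrt{\delta_t})$. The maps $D_2g$ and $\sigma^{-1}$ are bounded and Lipschitz, so
$$\Big|\sigma(Y_t)^{-1}\big(g(Y_t,Y_{\pi^n(t)})-g(Y_t,Y_t)\big)+\sigma(y_t)^{-1}D_2g(y_t,y_t)R_t\Big|\le C|R_t|(S+\delta_t).$$
Divide by $\varepsilon$, insert (7.2), and use the conditional Cauchy–Schwarz inequality. This gives (4.2) and (4.3), so the proofs in Sections 4–6 of the listed results apply.

Now let $\sigma$ be constant, and put $\bar Z=(\bar Y^\gamma-y)/\varepsilon$. Gronwall's lemma gives $\sup_t\|\bar Z_t\|_4\le C(1+|\gamma|)$. The process $\bar Z$ solves the equation of $\mathsf Z^\gamma$ with an extra drift bounded by $C\varepsilon|\bar Z_t|^2$. The last claim follows from (3.1) and Pinsker's inequality. ∎
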